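# A Shorter Analysis of Generalized Pattern Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Audet and Dennis on Generalized Pattern Search (GPS) with a rational mesh factor and finitely many linear constraints. If the iterates are bounded, then a refining subsequence exists, even for a discontinuous or extended-valued objective. If the poll directions conform to the constraints, then every limit of a refining subsequence at which the objective is strictly differentiable is a KKT point. The proof needs no uniform upper bound on the mesh size, no generalized derivative, and no separate argument for interior points.

**Key words:** Pattern search algorithm, linearly constrained optimization, refining subsequence, strict differentiability.

## 1 Introduction

Torczon [13] introduced GPS as a common framework for several derivative-free methods, and Lewis and Torczon carried it over to bounds [11] and to linear constraints [12]. Audet and Dennis [3] then showed that first-order optimality requires smoothness only at the limit point. Our aim is to prove their theorem, at full strength, in fewer steps.

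The problem is
$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n : a_i^Tx\le b_i,\ i=1,\dots,p\},$$
where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$. The constraints $\ell\le Ax\le u$ of [3] can be written in this form, and $p=0$ gives the unconstrained problem.

The theorem has two parts. First, a run with bounded iterates has a convergent subsequence of unsuccessful iterations along which the mesh size tends to zero. Second, the limit of any such subsequence is a KKT point, provided that $f$ is strictly differentiable there and the poll directions conform to $\Omega$ [3, Theorem 3.7]. The report [3] refers to [13] for the main step of the first part. We prove both parts from the definitions.

The simplest complete proof known to us is in the journal version [4], whose plan is broadly followed in the textbooks [6] and [8]. It estimates the spacing of the mesh, bounds the mesh size from above, and constructs a lattice from the extreme mesh sizes. It then proves an inequality for Clarke's derivative [7], deduces the unconstrained result, and finally treats the boundary. There is also a short packing argument for the adaptive direct search of [5]. That method has a different acceptance rule, and the reduction of a mesh-based method to it again uses a bound on the mesh size.

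We make two changes to this plan. In the first part we count steps instead of mesh sizes: if the mesh size stays away from zero, then only finitely many steps are possible, and in suitable coordinates they have a common denominator. In the second part we discard the finitely many tangent descent directions, after which a single unsuccessful poll gives the KKT condition.

The underlying ideas are due to others. Combining a lattice with simple decrease is Torczon's argument [13], and earlier proofs by Polak, Céa and Yu are surveyed in [10]. Refining subsequences and the use of strict differentiability come from [3]. That short steps succeed near a nonstationary point is the basis of the continuously differentiable theory in [12] and [13]. In that setting, Kolda, Lewis and Torczon [9] bound a stationarity measure at a single unsuccessful iteration. Our contribution is a more economical proof built from these ideas.

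Section 2 describes the algorithms. Section 3 contains the proof and compares it with the earlier ones, and Section 4 concludes.

## 2 Generalized Pattern Search Algorithms

A GPS algorithm uses a rational number $\tau>1$, an integer $m_{\max}\ge1$, and a finite set $\mathcal S$ of matrices. The columns of each $S\in\mathcal S$ *generate* $\mathbb R^n$. Here a set of vectors generates a cone if its nonnegative linear combinations form exactly that cone.

All columns lie in $G\mathbb Z^n$ for one matrix $G\in\mathbb R^{n\times n}$, which is called $G^B$ in [3]. Since the columns span $\mathbb R^n$, the matrix $G$ is invertible. Given an iterate $x_k$ and a mesh size $\Delta_k>0$, the mesh $M_k$ consists of the points $x_k+\Delta_kSz$ with $S\in\mathcal S$ and $z$ an integer vector.

**The GPS Algorithm**

- INITIALIZATION: Choose $\Delta_0>0$ and $x_0\in\Omega$ with $f(x_0)<\infty$. Then repeat the following for $k=0,1,2,\dots$

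- SEARCH AND POLL STEPS: Choose $S_k\in\mathcal S$. Look for a feasible point with value below $f(x_k)$ among finitely many points of $M_k$ (the SEARCH) and among the points $x_k+\Delta_ks$, where $s$ is a column of $S_k$ (the POLL). One may stop as soon as such a point is found.

- PARAMETER UPDATE: If such a point is found, the iteration is *successful*. Take it as $x_{k+1}$ and choose an integer $m_k\ge0$. Otherwise the iteration is *unsuccessful*. Keep $x_{k+1}=x_k$ and choose an integer $m_k$ with $-m_{\max}\le m_k\le-1$. In both cases set $\Delta_{k+1}=\tau^{m_k}\Delta_k$. ∎

Audet and Dennis also require $m_k\le m_{\max}$, which we will not need. By construction,
$$\Delta_k\in\{\tau^r\Delta_0:r\in\mathbb Z\}\quad\text{and}\quad x_{k+1}-x_k\in\Delta_kG\mathbb Z^n\qquad\text{for all }k. \tag{1}$$

## 3 Convergence Results

The results concern the following subsequences, which were introduced in [3].

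**Definition 3.1** *A subsequence $\{x_k\}_{k\in K}$ is* refining *if it converges, every iteration $k\in K$ is unsuccessful, and $\lim_{k\in K}\Delta_k=0$.*

We begin with their existence. As in [3], we assume that the iterates are bounded, and we require no regularity of $f$.

**Theorem 3.2** *If the GPS iterates are bounded, then they have a refining subsequence. In particular, $\liminf_{k\to\infty}\Delta_k=0$.*

**Proof.** Suppose that $\inf_k\Delta_k>0$. By (1) there is then a smallest mesh size $\delta$. The vectors $u_k=(\delta G)^{-1}(x_k-x_0)$ are bounded, and by (1) each coordinate of each step $u_{k+1}-u_k$ has the form $\tau^jz$ with integers $j\ge0$ and $z$. A bounded interval contains only finitely many such numbers, because
$$0<|\tau^jz|\le C\quad\text{implies}\quad \tau^j\le C\ \text{ and }\ |z|\le C. \tag{2}$$
So the coordinates of all the steps belong to one finite set of rationals. Let $d$ be a common denominator. Since $u_0=0$, the vectors $d\,u_k$ are integral as well as bounded, and so there are only finitely many distinct iterates. Once the best of them is reached, every iteration is unsuccessful and $\Delta_k\to0$, a contradiction.

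Hence $\inf_k\Delta_k=0$. Infinitely many iterations $k$ therefore set a record $\Delta_{k+1}<\min_{i\le k}\Delta_i$, and these records tend to zero. Each such iteration is unsuccessful and has $\Delta_k\le\tau^{m_{\max}}\Delta_{k+1}$. The corresponding iterates are bounded, so they have a convergent subsequence, and it is refining. ∎

Selecting iterations by record mesh sizes is a familiar device, used for example in [1].

### 3.1 Linearly Constrained Optimality Results

For $x\in\Omega$, the tangent and normal cones are
$$T_\Omega(x)=\operatorname{cl}\{\mu(y-x):\mu\ge0,\ y\in\Omega\},\qquad N_\Omega(x)=\{v: v^Tw\le0\ \text{ for all } w\in T_\Omega(x)\}.$$
As in [3], $x$ is a *KKT point* if $-\nabla f(x)\in N_\Omega(x)$. Strict differentiability of $f$ at $\hat x$ is used only in the form given in [3]: $f$ is finite near $\hat x$, and
$$\lim_{y\to\hat x,\ t\downarrow0}\frac{f(y+tw)-f(y)}{t}=\nabla f(\hat x)^Tw\qquad\text{for every }w\in\mathbb R^n. \tag{3}$$

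The next condition is [3, Definition 3.6], stated for the matrices $S_k=S(x_k)$ that the algorithm polls. For the construction of such matrices, see [12].

**Definition 3.3** *The poll directions* conform to $\Omega$ *for $\epsilon>0$ if, for every $k$ and every boundary point $y$ of $\Omega$ with $\|y-x_k\|<\epsilon$, the cone $T_\Omega(y)$ is generated by some of the columns of $S_k$.*

At an interior point $y$ we have $T_\Omega(y)=\mathbb R^n$, which the columns of $S_k$ always generate. So under conformity the stated property holds for every $y\in\Omega$ with $\|y-x_k\|<\epsilon$.

The limit of a refining subsequence lies in $\Omega$, since $\Omega$ is closed. We need one standard fact about polyhedra, versions of which appear in [9] and [12].

**Lemma 3.4** *Let $\hat x$ be the limit of a refining subsequence $\{x_k\}_{k\in K}$, and let $s\in T_\Omega(\hat x)$. Then $x_k+\Delta_ks\in\Omega$ for all large $k\in K$.*

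**Proof.** The points $x_k+\Delta_ks$ tend to $\hat x$ along $K$, so they eventually satisfy every constraint with $a_i^T\hat x<b_i$. If $a_i^T\hat x=b_i$, then $a_i^T(y-\hat x)\le0$ for all $y\in\Omega$. Hence $a_i^Ts\le0$, and $a_i^T(x_k+\Delta_ks)\le a_i^Tx_k\le b_i$. ∎

We can now prove the main result.

**Theorem 3.5 (Audet and Dennis)** *Suppose that the poll directions conform to $\Omega$ for some $\epsilon>0$, and that $f$ is strictly differentiable at the limit $\hat x$ of a refining subsequence $\{x_k\}_{k\in K}$. Then $\nabla f(\hat x)^Tw\ge0$ for all $w\in T_\Omega(\hat x)$. That is, $-\nabla f(\hat x)\in N_\Omega(\hat x)$, and $\hat x$ is a KKT point.*

**Proof.** Call a column $s$ of a matrix in $\mathcal S$ *descending* if $s\in T_\Omega(\hat x)$ and $\nabla f(\hat x)^Ts<0$. For such an $s$ and all large $k\in K$, the point $x_k+\Delta_ks$ is feasible by Lemma 3.4, and its value is below $f(x_k)$ by (3). Since iteration $k$ is unsuccessful, $s$ is not a column of $S_k$.

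There are finitely many descending columns, so we can fix one $k\in K$ such that $S_k$ has none of them and $\|x_k-\hat x\|<\epsilon$. By conformity, some columns of $S_k$ generate $T_\Omega(\hat x)$. They lie in that cone and are not descending, so each satisfies $\nabla f(\hat x)^Ts\ge0$. The same then holds for all their nonnegative combinations. ∎

If $\Omega=\mathbb R^n$, conformity is automatic, and the choice $w=-\nabla f(\hat x)$ gives $\nabla f(\hat x)=0$. This is [3, Theorem 3.5].

**Remark 3.6** The Lipschitz conclusion of [3, Lemma 3.4] was not used above, and we recall its original proof for completeness. Let $f$ be Lipschitz near the limit $\hat x$ of a refining subsequence $\{x_k\}_{k\in K}$. Suppose that, for infinitely many $k\in K$, the vector $s$ is a column of $S_k$ and $x_k+\Delta_ks\in\Omega$. For those $k$ we have $f(x_k+\Delta_ks)\ge f(x_k)$, and so
$$f^\circ(\hat x;s):=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+ts)-f(y)}{t}\ge0.$$
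By Lemma 3.4, this applies to every $s\in T_\Omega(\hat x)$ that is a column of $S_k$ for infinitely many $k\in K$. This gives [3, Remark 3.8], with the generators taken from any matrix polled infinitely often along $K$.

### 3.2 Comparison with Earlier Proofs

The table lists the steps of the earlier analysis that have been removed or replaced.

| Earlier step | Treatment here |
|---|---|
| Estimate of the mesh spacing [4] and uniform upper bound on $\Delta_k$ [3, Lemma 3.1] | Replaced by the implication (2) |
| Lattice built from the numerator and denominator of $\tau$ and the extreme exponents [4], [13] | Replaced by a common denominator of finitely many rationals |
| Inequality for Clarke's derivative [3, Lemma 3.4] and its conversion into a gradient inequality | Replaced by the sign of the quotient in (3) |
| Separate unconstrained theorem [3, Theorem 3.5], followed by an interior and a boundary case | One argument, applied to one poll |

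Lemma 3.4 is not an added cost. The proof of [3, Theorem 3.7] also needs the tangent poll points to be feasible, although it leaves this implicit.

The lemmas of [3] are not hidden in our argument, which continues to apply where they do not. The proof of Theorem 3.2 allows arbitrarily large coarsening. The proof of Theorem 3.5 evaluates $f$ only on $\Omega$, so it suffices that (3) hold for $y$ and $y+tw$ in $\Omega$, with some vector in the role of $\nabla f(\hat x)$.

For example, let $\Omega=[0,\infty)$, with $f(x)=x$ on $\Omega$ and $f=\infty$ elsewhere. Take $S_k=[\,1\ \ {-1}\,]$, $\tau=2$, $x_0=1/3$, $\Delta_0=1$, and no SEARCH. Halve the mesh size after each failure, and raise it to $2^j$ after the $j$th success.

Every step is a dyadic rational, so $x_k$ is never zero. An iteration succeeds exactly when $\Delta_k\le x_k$, and hence there are infinitely many successes. Each success follows a failure, so it has $\Delta_k>x_k/2$, and therefore $x_k\to0$. Here the mesh sizes are unbounded, so the conclusion of [3, Lemma 3.1] fails. The function is not Lipschitz near $0$, so the hypothesis of [3, Lemma 3.4] fails too. Both of our proofs apply, with the one-sided derivative $1$ in the role of $\nabla f(0)$.

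## 4 Concluding Remarks

The theorem of Audet and Dennis rests on two facts. A bounded run whose mesh size stayed away from zero could visit only finitely many points. Near a point of strict differentiability, a short step along a fixed tangent descent direction is feasible and lowers $f$. The earlier analysis was already concise, and the gain here lies in reaching these two facts without its intermediate results.

Some arithmetic has to remain in any proof, since Audet [2] has shown that the rationality requirement cannot be dropped. In the proof above it enters once, in the choice of the denominator $d$.
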